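\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LT}{\mathcal{L}_T}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Near-Optimal Convex Rates for Coordinate-wise Adaptive Methods\\ When the Sharp Coordinates Move}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pan and Li attributed the advantage of Adam over SGD on transformers to a small set of sharp coordinates. In their model the loss is $L$-smooth, and the norm of the Hessian drops to $\ell$ after deleting an $\varepsilon$-fraction of the coordinates, which may differ from point to point. They proved a one-step descent bound and left convergence rates open. We determine the optimal rate in this model for convex objectives minimized over the cube $[-R,R]^d$. With $T$ exact gradient queries in the cube and $d$ sufficiently large, the minimax error is
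\[
\frac{dR^2}{T^2}\Big(\ell+\varepsilon L+\min\big\{L,\ \varepsilon T\sqrt{\ell L}\big\}\Big)
\]
up to logarithmic factors in $T$. The last term is the price of letting the sharp coordinates move. It erases the worst-case benefit of coordinate-wise scaling at long horizons. We prove a matching pair of bounds, in the same setting, for every bounded profile of Hessian norm against deleted fraction. One algorithm attains all of the upper bounds without knowing the profile. It combines clipped AdaGrad-type scaling with momentum at $O(\log T)$ time scales. The main tool is an inequality showing that convexity limits how fast sharp coordinates can move.
\end{abstract}

\section{Introduction}\label{sec:intro}

Stochastic gradient descent (SGD) uses one learning rate for all parameters, whereas AdaGrad~\cite{duchi,mcmahan} and Adam~\cite{adam} scale each coordinate separately. On transformers the second approach is much faster. Pan and Li~\cite{panli} measured the curvature of the loss along the updates of several optimizers. They found that a few coordinates make the direction of SGD very sharp, and that clipping these coordinates removes most of the effect. They modeled this by \emph{robust smoothness}: the objective is $L$-smooth, and at every point some $\varepsilon$-fraction of the coordinates can be deleted so that the rest of the Hessian has norm at most $\ell$. Under further uniformity conditions on the gradient, they showed that a clipped step has directional sharpness $O(\sqrt\varepsilon L+\ell)$. They offered this as a step toward convergence rates that beat SGD. We ask what the best such rate is.

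An easy case shows what one might hope for. Let $f$ be convex on $\R^d$, let the search region be $[-R,R]^d$, and suppose that the same coordinates are sharp at every point. Give these coordinates a learning rate of order $1/L$, give the others a learning rate of order $1/\ell$, and add Nesterov momentum. After $T$ steps the error is $O(dR^2(\ell+\varepsilon L)/T^2)$. Scaling replaces $L$ by $\ell+\varepsilon L$, momentum replaces $1/T$ by $1/T^2$, and the two gains multiply.

Robust smoothness, however, lets the sharp set depend on the point. Every coordinate may be sharp somewhere, and then no fixed scaling helps. Earlier results give each gain separately. In units of $dR^2$, Nesterov's method has error $O(L/T^2)$, and the conditional gradient method, which uses only the signs of the gradient, has error $O((\ell+\varepsilon L)/T)$. We show that the optimal error lies between the easy case and the better of these two bounds. Up to logarithms, the two gains multiply until the error reaches $\varepsilon\ell$, and the gain from scaling is gone once the error reaches $\varepsilon^2\ell$.

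Our contributions, all for convex objectives, are the following.
\begin{enumerate}
\item We define an \emph{effective smoothness} $\LT$ for any bounded profile of Hessian norm against deleted fraction. Under robust smoothness it is of order $\ell+\varepsilon L+\min\{L,\varepsilon T\sqrt{\ell L}\}$.
\item We give a coordinate-wise adaptive method with error $O(dR^2\LT\log^2T/T^2)$ on the cube, plus the usual $T^{-1/2}$ term if the gradients are noisy. Its only parameters are $R$ and $T$.
\item We prove that, in sufficiently high dimension, every randomized first-order algorithm with bounded queries has worst-case error $\Omega(dR^2\LT/(T^2\log^2T))$.
\item We show that, in high dimension, unprojected methods whose iterates stay in the span of their exact gradients gain nothing from robust smoothness once $T\ge\sqrt{L/\ell}\,\ln(4/\varepsilon)$. This covers gradient descent with any learning rates, momentum and norm clipping.
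\end{enumerate}

\section{Related Work}

\textbf{Adaptive Methods Under a Fixed Diagonal Bound.}
If $\nabla^2f(x)\preceq P$ for one diagonal matrix $P$ and all $x$, accelerated versions of AdaGrad have error $\tilde O(\tr(P)R^2/T^2)$~\cite{ene,kovalev,xie}. Other methods search for a good fixed diagonal preconditioner~\cite{kunstner,jambulapati}. Under robust smoothness the best fixed $P$ can have trace of order $dL$, so these guarantees do not see the structure.

\textbf{Smoothness in the $\ell_\infty$ Norm.}
If $u^\top\nabla^2f(x)u\le L_\infty\|u\|_\infty^2$, sign-based methods are natural~\cite{balles}, and the conditional gradient method has error $O(L_\infty R^2/T)$ on the cube~\cite{jaggi}. Guzm\'an and Nemirovski~\cite{gn} showed that this is optimal in high dimension up to logarithms; see~\cite{dg} for randomized algorithms. Xie et al.~\cite{xie} emphasize the contrast between this assumption, which rules out acceleration, and a fixed diagonal bound, which permits it. A convex robustly smooth function has $L_\infty\le2d(\ell+\varepsilon L)$, so our setting lies between the two.

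\textbf{Clipping and Non-uniform Curvature.}
Coordinate-wise clipping and sign methods have also been analyzed under heavy-tailed noise~\cite{zhang} and under curvature bounds that vary with the point~\cite{crawshaw,vaswani}. A separate line of work exploits a few large Hessian eigenvalues by estimating their eigenspace, under regularity conditions on the Hessian~\cite{liu,doikov}. Its cost grows with the number of outliers, which is $\varepsilon d$ here. We make no assumption on how quickly the Hessian changes.

\textbf{Techniques That We Build On.}
Obtaining acceleration from an optimistic online learner~\cite{rakhlin,mohri} is due to~\cite{cutkosky,kavis,joulani}. Those analyses use convexity between consecutive iterates. We use it between all pairs, in the spirit of~\cite{drori}, and this leads to several momentum buffers. Mixtures of momentum scales have been proposed as practical optimizers~\cite{aggmo,ademamix}. Our lower bound follows the zero-chain method~\cite{nesterov,carmon}, with random signs on disjoint blocks as in~\cite{dg}. The new ingredients are a bound on gradient variation under moving curvature (Lemmas~\ref{lem:coco} to~\ref{lem:variation}) and a chain in which few coordinates are sharp at once (Lemma~\ref{lem:chain}).

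\section{Effective Smoothness of Moving Sharp Coordinates}\label{sec:eff}

\subsection{From Robust Smoothness to Sharpness Profiles}

Robust smoothness records the effect of deleting one particular fraction of the coordinates. We record it for every fraction.

\begin{definition}
A \emph{profile} is a nonincreasing function $\lambda:[0,1]\to(0,\infty)$. The class $\mathcal F_d(\lambda)$ consists of the convex $C^2$ functions $f:\R^d\to\R$ with the following property. For every $x\in\R^d$ and $\alpha\in[0,1]$, there is a set of at most $\alpha d$ coordinates whose deletion leaves a principal submatrix of $\nabla^2f(x)$ with spectral norm at most $\lambda(\alpha)$.
\end{definition}

The deleted set may depend on $x$ and $\alpha$, and the algorithm is not told what it is. Robust smoothness, with $0<\varepsilon<1$ and $0<\ell<L$, is the profile
\begin{equation}\label{eq:two}
\lambda(\alpha)=L\ \text{ for }\alpha<\varepsilon,\qquad \lambda(\alpha)=\ell\ \text{ for }\alpha\ge\varepsilon .
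\end{equation}
We minimize $f$ over $X=[-R,R]^d$ and write $f^\star=\min_Xf$. The cube takes the place of the gradient uniformity conditions in~\cite{panli}. Some such condition is needed. If only the Euclidean norm of the solution is bounded, a classical hard $L$-smooth problem can be placed entirely inside the sharp coordinates.

\subsection{Convexity Limits How Fast Sharp Coordinates Move}

Write $D(x,y)=f(x)-f(y)-\ip{\nabla f(y)}{x-y}$. Let $\tail_k(u)$ be the Euclidean norm of $u$ after deleting its $\lfloor k\rfloor$ entries of largest magnitude. Our starting point is that every $f\in\mathcal F_d(\lambda)$ satisfies
\[
\tail_{\alpha d}\big(\nabla f(y)-\nabla f(x)\big)^2\le2\lambda(\alpha)D(x,y).
\]
Thus only $\alpha d$ coordinates are exceptional, however many sharp sets occur between $x$ and $y$. The proof integrates the inverse Hessian along a segment in gradient space. It therefore applies to averages of gradients as well.

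The consequence, made precise in Appendix~\ref{app:upper}, can be described as follows. Over a window of $w$ iterations, the gradients vary as though a single set of $O(\alpha d)$ coordinates were sharp and the others had curvature $O(w^2\lambda(\alpha))$. A run of length $T$ has $T/w$ windows, so the exceptional coordinates make up a fraction of order $\nu=\alpha T/w$. Choosing the best window for each $\nu$ leads to the next definition.

\begin{definition}
The \emph{effective profile} and the \emph{effective smoothness} at horizon $T$ are
\[
\lambda_T(\nu)=\inf_{1\le w\le T}w^2\lambda\Big(\frac{w\nu}{T}\Big),
\qquad
\LT=\Big(\int_0^1\sqrt{\lambda_T(r^2)}\,dr\Big)^2 .
\]
\end{definition}

The function $\lambda_T$ is nonincreasing, and $\lambda(\nu)\le\lambda_T(\nu)\le\lambda(0)$. A constant profile $L$ has $\LT=L$. For robust smoothness, Appendix~\ref{app:examples} shows that
\begin{equation}\label{eq:twoeff}
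\LT=\Theta\Big(\ell+\varepsilon L+\min\big\{L,\ \varepsilon T\sqrt{\ell L}\big\}\Big).
\end{equation}
For the power law $\lambda(\alpha)=\min\{L,\alpha^{-\beta}\}$ with fixed $0<\beta<1$, it shows that $\LT=\Theta(\min\{L,T^\beta\})$.

\section{Coordinate-wise Scaling with Many Momentum Scales}\label{sec:alg}

\subsection{The Algorithm}

Throughout, $T\ge4$ is a power of two. Let $\mathcal W_T=\{1,2,4,\dots,T\}$ and $J=|\mathcal W_T|=1+\log_2T$. With the convention $0^0=1$, define for $1\le s<t\le T$ the weights
\begin{equation}\label{eq:weights}
K(j)=\frac1{2J}\sum_{w\in\mathcal W_T}\frac{(1-1/w)^{j-1}}{w^2},\qquad
c_{s,t}=s^2K(t-s),
\end{equation}
and for $1\le t\le T$ let $o_t=t+\sum_{s<t}c_{s,t}-\sum_{t<t'\le T}c_{t,t'}$. The kernel $K(j)$ behaves like $1/(Jj^2)$, so it gives the same total influence to every dyadic range of lags.

Let $\clip_\theta(u)_i=\mathrm{sgn}(u_i)\min\{|u_i|,\theta\}$. Vector operations in Algorithm~\ref{alg} act on each coordinate, and we read $\clip_1(a/0)$ as $\mathrm{sgn}(a)$.

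\begin{algorithm}[h]
\caption{Clipped coordinate-wise scaling with $J$ momentum buffers}\label{alg}
\begin{algorithmic}
\Require radius $R$, horizon $T$
\State $x_0,m_0,v_0\gets0$; \ $y_0^{(w)}\gets0$ for $w\in\mathcal W_T$; \ $\hat g_0\gets$ (stochastic) gradient at $x_0$
\For{$t\gets1,\dots,T$}
\State $z_t\gets-R\,\clip_1\big((m_{t-1}+t\hat g_{t-1})/\sqrt{v_{t-1}}\big)$
\State $x_t\gets\big(tz_t+\frac1{2J}\sum_wy^{(w)}_{t-1}/w^2\big)\big/\big(t+\sum_{s<t}c_{s,t}\big)$
\State $y^{(w)}_t\gets(1-1/w)\,y^{(w)}_{t-1}+t^2x_t$ for $w\in\mathcal W_T$
\State $\hat g_t\gets$ (stochastic) gradient at $x_t$
\State $m_t\gets m_{t-1}+t\hat g_t$; \ $v_t\gets v_{t-1}+t^2(\hat g_t-\hat g_{t-1})^2$
\EndFor
\State \Return $\bar x=\sum_to_tx_t/\sum_to_t$
\end{algorithmic}
\end{algorithm}

The output does not depend on $\hat g_T$, so $T$ queries suffice. Each iteration takes $O(d\log T)$ arithmetic and memory. As in Adam, a first moment is divided by the square root of a second moment. Unlike in Adam, the second moment is built from gradient differences and has no exponential forgetting. The buffer $y^{(w)}$ lets the analysis use windows of length $w$.

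\subsection{Connection with the Optimal Rate}

\begin{theorem}[informal]\label{thm:informal}
Fix a profile $\lambda$ and a horizon $T$, and consider minimizing a convex $f\in\mathcal F_d(\lambda)$ over $[-R,R]^d$ with $T$ exact gradient queries. In every dimension, Algorithm~\ref{alg} has error $O(dR^2\LT\log^2T/T^2)$. In all sufficiently large dimensions, every randomized algorithm that queries in the cube has error $\Omega(dR^2\LT/(T^2\log^2T))$ on some function in the class, with probability at least $1/2$.
\end{theorem}

The formal statements are Theorem~\ref{thm:upper} in Appendix~\ref{app:upper} and Theorem~\ref{thm:lower} in Appendix~\ref{app:lower}. For robust smoothness, \eqref{eq:twoeff} shows that the number of queries needed to reach error $\delta\cdot dR^2$ is, up to logarithmic factors,
\[
1+\sqrt{\frac{\ell+\varepsilon L}{\delta}}+\min\Big\{\sqrt{\frac L\delta},\ \frac{\varepsilon\sqrt{\ell L}}{\delta}\Big\}.
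\]
For $\delta\ge\varepsilon\ell$ the minimum is dominated by the term before it, so the movement of the sharp set is free. For $\delta\le\varepsilon^2\ell$ the count is of order $\sqrt{L/\delta}$, as for a general $L$-smooth function. In that range neither clipping nor any other device improves the worst case of Nesterov's method by more than logarithmic factors.

\section{Comparison with SGD}\label{sec:sgd}

A \emph{span method} starts at $x_0=0$ and chooses each $x_t$ in the span of $\nabla f(x_0),\dots,\nabla f(x_{t-1})$. Full-batch SGD without projection is a span method for any choice of learning rates, momentum and global norm clipping. Table~\ref{tab} compares the guarantees. The bound for span methods is proved in Appendix~\ref{app:span}.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Method & Error in units of $dR^2$\\
\midrule
Nesterov's method~\cite{nesterov} & $O(L/T^2)$\\
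Conditional gradient~\cite{jaggi} & $O((\ell+\varepsilon L)/T)$\\
Every span method, large $d$ & $\Omega(\min\{L/T^2,\ \ell/\ln^2(4/\varepsilon)\})$\\
Algorithm~\ref{alg}, fixed sharp set & $\tilde O((\ell+\varepsilon L)/T^2)$\\
Algorithm~\ref{alg}, moving sharp set & $\tilde O\big((\ell+\varepsilon L)/T^2+\min\{L/T^2,\ \varepsilon\sqrt{\ell L}/T\}\big)$\\
\bottomrule
\end{tabular}
\caption{Convex robustly smooth objectives with exact gradients. Tildes hide powers of $\log T$. The last row is optimal for large $d$ up to such factors.}\label{tab}
\end{table}

For example, take $\varepsilon=1/T$ and $L=T^2\ell$. The first two rows both give $O(\ell)$, and every span method has error $\Omega(\ell/\log^2T)$. Algorithm~\ref{alg} has error $O(\ell\log^2T/T)$.

\section{Conclusion}

For convex problems on a high-dimensional cube, we determined up to logarithms how much can be gained when sharpness is confined to a few coordinates that move with the point. Coordinate-wise scaling with momentum at many time scales attains this gain for every profile. Under robust smoothness the gain can be large, but in the worst case it lasts only for a limited range of accuracies.

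These results do not cover nonconvex losses or Adam itself, and we report no experiments. They predict a large gain only if $L/\ell$ is large, whereas the BERT experiment in~\cite{panli} found ratios of about two to three. Measuring the whole profile of a transformer would be informative. It is also open whether a single momentum buffer attains the optimal rate, and whether the $O(\log^4T)$ gap between our bounds can be closed.

\appendix

\section{Convergence Under a Sharpness Profile}\label{app:upper}

We allow noisy gradients $\hat g_t=\nabla f(x_t)+\zeta_t$. Conditionally on the past, $\zeta_t$ has mean zero and its $i$-th coordinate has variance at most $\sigma_i^2$. Exact gradients correspond to $\sigma=0$. The letters $C$ and $c$, without subscripts, denote positive absolute constants.

\begin{theorem}[Upper bound]\label{thm:upper}
For every $d$, every profile $\lambda$ and every $f\in\mathcal F_d(\lambda)$, Algorithm~\ref{alg} queries only points of $X$ and returns $\bar x\in X$ with
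\[
\E f(\bar x)-f^\star\le C\,\frac{dR^2\LT\log^2T}{T^2}+\frac{15R\|\sigma\|_1}{\sqrt T}.
\]
\end{theorem}

\subsection{Variation of the Gradient}

Fix $f\in\mathcal F_d(\lambda)$. The results of this subsection do not involve the algorithm. For $x\in\R^d$ define the convex function
\[
h_x(u)=\sup_y\big\{\ip u{y-x}-D(y,x)\big\}.
\]
For $u=\nabla f(y)-\nabla f(x)$ the supremum is attained at $y$, which gives
\begin{equation}\label{eq:dual}
h_x\big(\nabla f(y)-\nabla f(x)\big)=D(x,y).
\end{equation}

\begin{lemma}\label{lem:coco}
For all $x,u\in\R^d$ and $\alpha\in[0,1]$, we have $\tail_{\alpha d}(u)^2\le2\lambda(\alpha)h_x(u)$.
\end{lemma}

\begin{proof}
Let $\mu>0$ and $f_\mu=f+\frac\mu2\|\cdot\|_2^2$. The map $\nabla f_\mu$ is a $C^1$ diffeomorphism of $\R^d$. Hence the convex conjugate $f_\mu^*$ is $C^2$, and its Hessian at any point is $(H+\mu I)^{-1}$ for some Hessian $H$ of $f$. Let $S$ be the deleted set for $H$ and $\alpha$. Restricting the following maximum to vectors that vanish on $S$, we get
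\[
u^\top(H+\mu I)^{-1}u=\max_z\big\{2\ip uz-z^\top(H+\mu I)z\big\}
\ge\frac{\|u_{S^c}\|_2^2}{\lambda(\alpha)+\mu}\ge\frac{\tail_{\alpha d}(u)^2}{\lambda(\alpha)+\mu}.
\]
The last expression does not depend on $S$. Taylor's formula for $f_\mu^*$ at $p=\nabla f_\mu(x)$ therefore gives
\[
\frac{\tail_{\alpha d}(u)^2}{2(\lambda(\alpha)+\mu)}\le f_\mu^*(p+u)-f_\mu^*(p)-\ip xu
=\sup_y\Big\{\ip u{y-x}-D(y,x)-\frac\mu2\|y-x\|_2^2\Big\}\le h_x(u).
\]
Let $\mu\to0$.
\end{proof}

We will use twice the elementary bound
\begin{equation}\label{eq:cliptail}
\|\clip_\theta(u)\|_2^2\le k\theta^2+\tail_k(u)^2\qquad(k,\theta\ge0).
\end{equation}
The point of the next lemma is that the coefficient of $\theta^2$ does not grow with the length $q$ of the window.

\begin{lemma}\label{lem:window}
Let $x,y_0,\dots,y_q\in\R^d$, and define $W\in\R^d$ by $W_i=\big(\sum_{t=1}^q(\partial_if(y_t)-\partial_if(y_{t-1}))^2\big)^{1/2}$. For all $\alpha\in[0,1]$ and $\theta\ge0$,
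\[
\|\clip_\theta(W)\|_2^2\le11\alpha d\,\theta^2+171\,q\,\lambda(\alpha)\sum_{t=0}^qD(x,y_t).
\]
\end{lemma}

\begin{proof}
Put $u_t=\nabla f(y_t)-\nabla f(x)$ and $\Sigma=\sum_{t=0}^qD(x,y_t)$. For signs $\xi\in\{\pm1\}^q$ let $Y=\sum_{t=1}^q\xi_t(u_t-u_{t-1})$. Then $Y=q(u^+-u^-)$, where $u^+$ is the average of the $q$ vectors that enter the sum with a plus sign and $u^-$ is the average of the other $q$. Each $u_t$ enters at most twice. Convexity of $h_x$ and~\eqref{eq:dual} give $h_x(u^+)+h_x(u^-)\le2\Sigma/q$. By Lemma~\ref{lem:coco}, for every choice of signs,
\[
\tail_{2\alpha d}(Y)^2\le2q^2\big(\tail_{\alpha d}(u^+)^2+\tail_{\alpha d}(u^-)^2\big)\le8q\lambda(\alpha)\Sigma .
\]
Now take the signs independent and uniform. Then $\E Y_i^2=W_i^2$ and $\E Y_i^4\le3W_i^4$, so the Paley--Zygmund inequality gives $\Pr(Y_i^2\ge W_i^2/4)\ge3/16$. Together with~\eqref{eq:cliptail},
\[
\tfrac3{64}\|\clip_\theta(W)\|_2^2\le\E\|\clip_{\theta/2}(Y)\|_2^2\le\tfrac12\alpha d\,\theta^2+8q\lambda(\alpha)\Sigma .\qedhere
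\]
\end{proof}

\begin{lemma}\label{lem:sum}
Let $W\in\R^d$ and $e\ge0$. Suppose that
\[
\|\clip_\theta(W)\|_2^2\le22\nu d\,\theta^2+700\lambda_T(\nu)e\qquad\text{for all }\nu\in(0,1],\ \theta\ge0 .
\]
Then $\|W\|_1\le500\sqrt{d\LT e}$.
\end{lemma}

\begin{proof}
Let $\theta_j$ be the $j$-th largest of the numbers $|W_i|$. Take $\theta=\theta_j$ and $\nu=j/(44d)$. The left side is at least $j\theta_j^2$, so $\theta_j^2\le1400\,e\,\lambda_T(j/(44d))/j$. Since $\lambda_T$ is nonincreasing, the substitution $y=44dr^2$ gives
\[
\|W\|_1\le\sqrt{1400e}\int_0^d\sqrt{\frac{\lambda_T(y/(44d))}{y}}\,dy\le2\sqrt{1400\cdot44\,d\LT e}\le500\sqrt{d\LT e}.\qedhere
\]
\end{proof}

For points $x_0,\dots,x_T\in X$, write $g_t=\nabla f(x_t)$ and $\Delta_t=g_t-g_{t-1}$, and set
\[
V_i=\Big(\sum_{t=1}^Tt^2\Delta_{t,i}^2\Big)^{1/2},\qquad
\cE=\sum_{1\le s<t\le T}\frac{s^2}{(t-s)^2}\,D(x_s,x_t).
\]

\begin{lemma}\label{lem:variation}
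Every sequence $x_0,\dots,x_T\in X$ satisfies $\|V\|_1\le C\big(d\LT R+\sqrt{Jd\LT\cE}\big)$.
\end{lemma}

\begin{proof}
\emph{Single increments.} By Lemma~\ref{lem:coco}, \eqref{eq:dual}, \eqref{eq:cliptail} and $\lambda\le\lambda_T$, the vector $\Delta_t$ satisfies the hypothesis of Lemma~\ref{lem:sum} with $e=D(x_{t-1},x_t)$. Moreover $e\le\ip{\Delta_t}{x_t-x_{t-1}}\le2R\|\Delta_t\|_1$. Hence $\|\Delta_t\|_1\le Cd\LT R$. We use this for $t=1,2$.

\emph{Dyadic epochs.} Let $\delta_s=\sum_{s<t\le T}D(x_s,x_t)/(t-s)^2$, so that $\cE=\sum_{s\ge1}s^2\delta_s$. For $p\in\{2,4,\dots,T/2\}$ define
\[
W^{(p)}_i=\Big(\sum_{p<t\le2p}\Delta_{t,i}^2\Big)^{1/2},\qquad e_p=\sum_{p/2<s<2p}\delta_s .
\]
Fix $\nu\in(0,1]$ and $w\in[1,T]$, and put $\alpha=w\nu/T$. Let $q$ be the largest power of two not exceeding $\min\{w,p/2\}$. Split $(p,2p]$ into windows $(a,a+q]$. There are $p/q\le2T/w$ of them.

For one window, apply Lemma~\ref{lem:window} to the points $x_a,\dots,x_{a+q}$ with base point $x=x_s$, and average over the $q$ indices $s\in(a-q,a]$. All pairs that occur have $0\le t-s<2q$. So the vector $W$ of this window satisfies
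\[
\|\clip_\theta(W)\|_2^2\le11\alpha d\,\theta^2+684\,q^2\lambda(\alpha)\sum_{a-q<s\le a}\delta_s .
\]
The intervals $(a-q,a]$ are disjoint and lie in $(p/2,2p)$. The function $y\mapsto\min\{y,\theta^2\}$ is subadditive on $[0,\infty)$. Summing over the windows and using $q\le w$ therefore gives
\[
\|\clip_\theta(W^{(p)})\|_2^2\le22\nu d\,\theta^2+684\,w^2\lambda(w\nu/T)\,e_p .
\]
Take the infimum over $w$. Lemma~\ref{lem:sum} yields $\|W^{(p)}\|_1\le500\sqrt{d\LT e_p}$.

\emph{Summation.} Coordinate-wise, $V\le|\Delta_1|+2|\Delta_2|+\sum_p2pW^{(p)}$. Each $s$ contributes to $e_p$ for at most two values of $p$, both smaller than $2s$, so $\sum_pp^2e_p\le5\cE$. There are fewer than $J$ epochs, and the Cauchy--Schwarz inequality gives $\sum_pp\sqrt{e_p}\le\sqrt{5J\cE}$.
\end{proof}

\subsection{Analysis of the Algorithm}

The next lemma is the standard regret bound for optimistic follow-the-regularized-leader~\cite{rakhlin,mohri}. We include a proof for completeness.

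\begin{lemma}\label{lem:regret}
For every $x\in X$, Algorithm~\ref{alg} satisfies $\sum_{t=1}^Tt\ip{\hat g_t}{z_t-x}\le5R\sum_i\sqrt{v_{T,i}}$.
\end{lemma}

\begin{proof}
Fix a coordinate and drop its index. Let $\Phi_t(y)=\min_{|z|\le R}\{yz+\sqrt{v_t}\,z^2/(2R)\}$ and $\eta_t=t(\hat g_t-\hat g_{t-1})$. The point $z_t$ attains the minimum in $\Phi_{t-1}(m_{t-1}+t\hat g_{t-1})$, and the function being minimized is $(\sqrt{v_{t-1}}/R)$-strongly convex. Therefore
\[
\Phi_t(m_t)\ge\Phi_{t-1}(m_t)\ge\Phi_{t-1}(m_{t-1}+t\hat g_{t-1})+\eta_tz_t-\omega_t\ge\Phi_{t-1}(m_{t-1})+t\hat g_tz_t-\omega_t,
\]
where $\omega_t=\max_{0\le a\le2R}\{|\eta_t|a-\sqrt{v_{t-1}}\,a^2/(2R)\}$.

If $|\eta_t|\ge2\sqrt{v_{t-1}}$, then $\omega_t\le2R|\eta_t|\le4R(\sqrt{v_t}-\sqrt{v_{t-1}})$. Otherwise $\omega_t\le R\eta_t^2/(2\sqrt{v_{t-1}})\le2R(\sqrt{v_t}-\sqrt{v_{t-1}})$. Summing over $t$,
\[
\sum_tt\hat g_tz_t\le\Phi_T(m_T)+4R\sqrt{v_T}\le m_Tx+\tfrac92R\sqrt{v_T}.\qedhere
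\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first check the weights. Since $\sum_{j\ge1}j(1-1/w)^{j-1}=w^2$, we have $\sum_{j\ge1}jK(j)=1/2$. Using $(t-j)_+^2\ge t^2-2tj$,
\[
o_t\ge t+\sum_{j\ge1}K(j)\big((t-j)_+^2-t^2\big)\ge0 .
\]
Also $\sum_to_t=\sum_tt\ge T^2/2$. For $1\le j\le T$, keep in~\eqref{eq:weights} only the term with $j\le w<2j$. As $(1-1/w)^{w-1}\ge\exp(-1)$, this gives $K(j)\ge1/(22Jj^2)$.

Unrolling the buffers shows that
\begin{equation}\label{eq:flow}
t(z_t-x_t)=\sum_{s<t}c_{s,t}(x_t-x_s).
\end{equation}
In particular $x_t$ is a convex combination of $z_t$ and earlier iterates, so all $x_t$ and $\bar x$ lie in $X$. Let $x^\star$ minimize $f$ on $X$. By~\eqref{eq:flow}, convexity and the definition of $D$,
\[
t\ip{g_t}{z_t-x^\star}\ge t\big(f(x_t)-f^\star\big)+\sum_{s<t}c_{s,t}\big(f(x_t)-f(x_s)+D(x_s,x_t)\big).
\]
After summing over $t$, the coefficient of $f(x_t)-f^\star$ is $o_t$. Jensen's inequality then gives
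\begin{equation}\label{eq:master}
\frac{T^2}2\big(f(\bar x)-f^\star\big)\le\sum_tt\ip{g_t}{z_t-x^\star}-\frac{\cE}{22J}.
\end{equation}

The point $z_t$ is determined before $\zeta_t$ is drawn, so replacing $g_t$ by $\hat g_t$ in the sum does not change its expectation. By the triangle inequality and Jensen's inequality, $\E\sqrt{v_{T,i}}\le\E V_i+\sqrt{2T^3}\,\sigma_i$. Lemmas~\ref{lem:regret} and~\ref{lem:variation} now yield
\[
\frac{T^2}2\big(\E f(\bar x)-f^\star\big)\le CdR^2\LT+\E\Big[CR\sqrt{Jd\LT\cE}-\frac{\cE}{22J}\Big]+5R\sqrt{2T^3}\,\|\sigma\|_1 .
\]
The bracket is $O(J^2dR^2\LT)$ for every value of $\cE\ge0$. Dividing by $T^2/2$ completes the proof.
\end{proof}

The same run of the algorithm also recovers, up to a logarithm, the two classical rates discussed in Section~2.

\begin{proposition}\label{prop:fixed}
Let $f$ be convex and $C^2$, and let the gradients be exact.
\begin{enumerate}
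\item If $u^\top\nabla^2f(x)u\le L_\infty\|u\|_\infty^2$ for all $x$ and $u$, then $f(\bar x)-f^\star\le CL_\infty R^2\log T/T$.
\item If $\nabla^2f(x)\preceq P$ for all $x$, with $P$ diagonal and positive definite, then $f(\bar x)-f^\star\le C\tr(P)R^2\log T/T^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Lemma~\ref{lem:regret} and~\eqref{eq:master} give $\frac{T^2}2(f(\bar x)-f^\star)\le5R\|V\|_1-\cE/(22J)$. Also $\sum_{t\ge2}t^2D(x_{t-1},x_t)\le4\cE$. In the first case, ordinary co-coercivity gives $\|\Delta_t\|_1^2\le2L_\infty D(x_{t-1},x_t)$, so $\|V\|_1\le\sum_tt\|\Delta_t\|_1\le L_\infty R+\sqrt{8TL_\infty\cE}$. In the second case it gives $\Delta_t^\top P^{-1}\Delta_t\le2D(x_{t-1},x_t)$, so $\|V\|_1\le\tr(P)R+\sqrt{8\tr(P)\cE}$. Maximize over $\cE\ge0$.
\end{proof}

For robust smoothness with a fixed sharp set, take $P_{ii}=2L$ on that set and $P_{ii}=2\ell$ elsewhere. This gives the fourth row of Table~\ref{tab}.

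\section{Lower Bound for All Algorithms}\label{app:lower}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\lambda$ be a profile, let $L=\lambda(0)$ and $M\ge1$, and suppose that $d\ge CM^2(L/\LT)\,T^3\log^4T$. Consider a randomized algorithm that queries $(f,\nabla f)$ at $T$ points of $[-MR,MR]^d$ and returns a point $\hat x$ of that cube. There is a $C^\infty$ function $f\in\mathcal F_d(\lambda)$, with a global minimizer in $[-R,R]^d$, such that with probability at least $1/2$,
\[
f(\hat x)-f^\star\ge c\,\frac{dR^2\LT}{T^2\log^2T}.
\]
\end{theorem}

\subsection{A Chain with Few Sharp Coordinates}

Set $n=2T$, $\rho=1+2\ln(n+1)$ and $B=n(18+2\log_2n)$. In Nesterov's quadratic chain all $n$ coordinates have curvature of order one. The following chain is as hard up to a logarithm, yet at each point its Hessian is dominated by a diagonal matrix whose $j$-th largest entry is at most $2\rho^2/j^2$.

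\begin{lemma}\label{lem:chain}
There is a convex $C^\infty$ function $F:\R^n\to\R$ with the following properties.
\begin{enumerate}
\item[(a)] For every $y$ there are $r_1,\dots,r_n\in[1/n,1]$ with $\sum_ir_i\le\rho$ and $\nabla^2F(y)\preceq2\diag(r_1^2,\dots,r_n^2)$.
\item[(b)] For every $t\le n$ there is a smooth function $F^{(t)}$, depending only on $y_1,\dots,y_t$, that equals $F$ wherever $|y_j|\le3/2$ for all $j\ge t$.
\item[(c)] The point $-4B\one$ minimizes $F$, and $F(y)-\min F\ge B$ whenever $|y_n|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct the conjugate. Let $\mathcal U=\{u\in\R^n:u\ge0,\ \sum_iu_i\le1\}$. For $u\in\mathcal U$ put $U_i=1/n+\sum_{j\ge i}u_j$, so that $U_{n+1}=1/n$. With $\mathcal W_n=\{1,2,4,\dots,n\}$, define
\[
h(u)=\sum_{i=1}^n\Big[7U_i+\frac12U_i^2+\frac12\sum_{w\in\mathcal W_n}(U_i-wu_i)_+^2\Big],\qquad
F_0(y)=\max_{u\in\mathcal U}\big\{\ip u{y+3B\one}-h(u)\big\}.
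\]
The function $h$ is convex and $C^1$. Since $U_i\le2$, we have $0\le h\le B$ on $\mathcal U$.

\emph{Curvature.} For $u\in\mathcal U$ let $w_i$ be the largest $w\in\mathcal W_n$ with $wu_i<U_i$. It exists because $w=1$ always qualifies. Near $u$ the term $(U_i-w_iu_i)_+^2$ is an exact square. Hence, near $u$, the function $h$ is the sum of a convex function and a quadratic whose Hessian form in a direction $z$ is
\[
\sum_i\big[Z_i^2+(Z_i-w_iz_i)^2\big]\ge\frac12\sum_iw_i^2z_i^2,\qquad\text{where }Z_i=\sum_{j\ge i}z_j .
\]
Using $w=1$ in place of $w_i$ shows that $h$ is $\frac12$-strongly convex on $\mathcal U$. So the maximizer $u(y)$ is unique and $2$-Lipschitz in $y$, and $\nabla F_0(y)=u(y)$.

Let $y'$ be close to $y$, and write $u=u(y)$ and $u'=u(y')$. Adding the two optimality conditions gives
\[
\ip{y'-y}{u'-u}\ge\ip{\nabla h(u')-\nabla h(u)}{u'-u}\ge\frac12\sum_iw_i^2(u_i'-u_i)^2 .
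\]
By the Cauchy--Schwarz inequality, $\ip{y'-y}{u'-u}\le2\sum_i(y_i'-y_i)^2/w_i^2$. Thus $\nabla^2F_0(y)\preceq2\diag(w_i^{-2})$ wherever the Hessian exists, which is almost everywhere.

Let $q_i(y)=2u_i/U_i$, evaluated at $u(y)$. Maximality of $w_i$ gives $1/w_i\le\max\{1/n,q_i(y)\}$. Since $u_i/U_i=1-U_{i+1}/U_i\le\ln(U_i/U_{i+1})$, we have $\sum_iq_i(y)\le2\ln(n+1)$. Each $q_i$ is uniformly continuous, because $u(y)$ is Lipschitz and $U_i\ge1/n$. Choose $\eta\in(0,1/2]$ so that every $q_i$ changes by at most $1/n$ when $y$ moves by at most $\eta$ in the $\ell_\infty$ norm.

Let $F$ be the convolution of $F_0$ with a smooth probability density supported in $[-\eta,\eta]^n$. As $\nabla F_0$ is Lipschitz, $\nabla^2F(y)$ is an average of Hessians of $F_0$ over the cube of radius $\eta$ around $y$. So (a) holds with $r_i=\min\{1,q_i(y)+1/n\}$.

\emph{Chain property.} Suppose that $|y_j|\le2$ for all $j\ge t$. We claim that $u=u(y)$ is supported on $\{1,\dots,t\}$. If not, let $j>t$ be the last index in its support, and move $u$ in the feasible direction that lowers $u_j$ and raises $u_{j-1}$ at unit rate. Then $U_j$ decreases at unit rate and the other $U_i$ are unchanged. The terms of $h$ change as follows.
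\begin{itemize}
\item The terms $(U_{j-1}-wu_{j-1})_+^2$ do not increase.
\item The term $7U_j+\frac12U_j^2$ decreases at rate at least $7$.
\item Since $U_j=1/n+u_j$, we have $(U_j-wu_j)_+\le1/n$. So the terms $\frac12(U_j-wu_j)_+^2$ increase at total rate at most $\sum_{w\in\mathcal W_n}(w-1)/n\le2$.
\end{itemize}
Hence $h$ decreases at rate at least $5$, while $\ip u{y+3B\one}$ decreases at rate $y_j-y_{j-1}\le4$. This contradicts the optimality of $u$ and proves the claim.

In this region $F_0$ therefore equals the maximum restricted to vectors $u$ supported on $\{1,\dots,t\}$, which depends only on $y_1,\dots,y_t$. Convolving the restricted maximum with the same density gives $F^{(t)}$ and proves (b).

\emph{Values.} Every partial derivative of $h$ at $0$ is at least $7-\sum_{w\in\mathcal W_n}w/n>0$, so $0$ minimizes $h$ on $\mathcal U$. Thus $F_0\ge-h(0)$ everywhere, with equality when $y\le-3B\one$. It follows that $F(-4B\one)=\min F=-h(0)\le0$. If $|y_n|\le2$, taking $u$ to be the last basis vector gives $F_0(y)\ge3B-2-B\ge B$. This proves (c).
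\end{proof}

\subsection{Hiding the Chain}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We replace each coordinate of the chain by a block of coordinates, with weights fitted to the profile and with random signs.

\emph{Weights.} Let $m=\lfloor d/(\rho n)\rfloor$ and $\nu_k=k\rho n/d$. Put $\phi_k=\sqrt{\lambda_T(\nu_k)/2}$ for $1\le k\le m$, and $\phi_{m+1}=0$. Writing $\one_{[k]}$ for the indicator of the first $k$ coordinates, define the nonnegative vector
\[
b=\sum_{k=1}^m(\phi_k-\phi_{k+1})\frac{\one_{[k]}}{\sqrt k}\in\R^m .
\]
By the triangle inequality,
\begin{equation}\label{eq:btail}
\|(b_{k+1},\dots,b_m)\|_2\le\phi_{k+1}\qquad(0\le k<m).
\end{equation}
In particular $\|b\|_2^2\le L/2$. Summation by parts gives $\|b\|_1=\sum_{k=1}^m\phi_k(\sqrt k-\sqrt{k-1})$.

Split the integral defining $\LT$ at the points $r=\sqrt{\nu_k}$, and bound the integrand on each piece by its value at the left endpoint. Since $\sqrt{k+1}-\sqrt k\le\sqrt k-\sqrt{k-1}$,
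\[
\sqrt{\LT}\le\sqrt{\rho n/d}\,\big(\sqrt L+\sqrt2\,\|b\|_1\big).
\]
Our assumption on $d$ implies $\rho nL/d\le\LT/4$. Therefore
\begin{equation}\label{eq:bone}
\|b\|_1^2\ge\frac{d\LT}{8\rho n}.
\end{equation}

\emph{The function.} Choose $n$ disjoint blocks of $m$ coordinates in $\R^d$. Let $a_i$ be supported on block $i$, with entries $\pm b_1,\dots,\pm b_m$, where all signs are independent and uniform. Set
\[
\gamma=\frac{4B}{R\|b\|_1},\qquad f(x)=\gamma^{-2}F\big(\gamma\ip{a_1}x,\dots,\gamma\ip{a_n}x\big).
\]
Some point of $[-R,R]^d$ has $\ip{a_i}x=-R\|b\|_1$ for every $i$. By Lemma~\ref{lem:chain}(c) it is a global minimizer of $f$.

\emph{The profile.} Fix $x$ and $\alpha\in[0,1]$. By Lemma~\ref{lem:chain}(a), $0\preceq\nabla^2f(x)\preceq2\sum_ir_i^2a_ia_i^\top$, and the right side is block diagonal. Delete the first $k_i=\min\{m,\lfloor\alpha dr_i/\rho\rfloor\}$ coordinates of block $i$. This removes at most $\alpha d$ coordinates in total.

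If $k_i=m$, nothing of block $i$ remains. Otherwise let $\nu=\nu_{k_i+1}$, so that $\alpha nr_i<\nu\le1$. The number $w=\max\{1,1/(2r_i)\}$ satisfies $1\le w\le T$, $w\le1/r_i$ and $w\nu/T\ge\nu/(nr_i)>\alpha$. By~\eqref{eq:btail}, the remaining part of block $i$ has norm at most
\[
2r_i^2\phi_{k_i+1}^2=r_i^2\lambda_T(\nu)\le r_i^2w^2\lambda(w\nu/T)\le\lambda(\alpha).
\]
Hence $f\in\mathcal F_d(\lambda)$ for every choice of signs.

\emph{The algorithm does not reach the last block.} Treat the output as query number $T+1$. Consider a simulated run in which query $t$ is answered using $F^{(t)}$ in place of $F$. This answer involves only $a_1,\dots,a_t$. So the $t$-th simulated query $\tilde x_t$ is independent of $a_t,\dots,a_n$. For $j\ge t$, Hoeffding's inequality and~\eqref{eq:bone} give
\[
\Pr\big(|\gamma\ip{a_j}{\tilde x_t}|>1\big)\le2\exp\Big(-\frac{\|b\|_1^2}{32B^2M^2\|b\|_2^2}\Big)\le2\exp\Big(-\frac{d\LT}{128\rho nB^2M^2L}\Big)\le\frac1{2n^2},
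\]
where the last step uses the assumption on $d$. Thus, with probability at least $1/2$, we have $|\gamma\ip{a_j}{\tilde x_t}|\le1$ for all $t\le T+1$ and $j\ge t$.

On this event, Lemma~\ref{lem:chain}(b) and induction on $t$ show that the simulated run coincides with the true run. Since $n\ge T+1$, the output satisfies $|\gamma\ip{a_n}{\hat x}|\le1$. By Lemma~\ref{lem:chain}(c) and~\eqref{eq:bone},
\[
f(\hat x)-f^\star\ge\frac B{\gamma^2}=\frac{R^2\|b\|_1^2}{16B}\ge\frac{dR^2\LT}{128\rho nB}\ge c\,\frac{dR^2\LT}{T^2\log^2T}.
\]
Averaging over the signs gives one choice of signs for which this holds with probability at least $1/2$ over the randomness of the algorithm.
\end{proof}

\section{Lower Bound for Span Methods}\label{app:span}

\begin{proposition}
Let $\lambda$ be the robust smoothness profile~\eqref{eq:two}. For every $T$ and all sufficiently large $d$, there is a diagonal quadratic $f\in\mathcal F_d(\lambda)$ with a minimizer in $[-R,R]^d$ on which every span method satisfies
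\[
f(x_T)-f^\star\ge c\,dR^2\min\Big\{\frac L{T^2},\ \frac\ell{\ln^2(4/\varepsilon)}\Big\}.
\]
\end{proposition}

\begin{proof}
Let $N=\lceil\frac14\sqrt{L/\ell}\,\ln(4/\varepsilon)\rceil$ and $k=T+N$. Let $\chi$ be the degree-$N$ Chebyshev polynomial of the interval $[\ell,L]$, normalized by $\chi(0)=1$. Then $|\chi|\le1$ on $[0,L]$, and $\chi^2\le4\exp(-4N\sqrt{\ell/L})\le\varepsilon$ on $[\ell,L]$.

Nesterov~\cite[Theorem 2.1.7]{nesterov} gives a convex quadratic on $\R^{2k+1}$, with Hessian $A\preceq LI$ and minimizer $y^\star\ne0$, whose error at every point of $\mathrm{span}\{Ay^\star,\dots,A^ky^\star\}$ is at least $3L\|y^\star\|_2^2/(32(k+1)^2)$. Let $\pi$ be the spectral measure of $y^\star/\|y^\star\|_2$ with respect to $A$. It is a finitely supported probability measure on $[0,L]$, and
\[
\int aQ(a)^2\,d\pi(a)\ge\frac{3L}{16(k+1)^2}\qquad\text{whenever }\deg Q\le k\text{ and }Q(0)=1 .
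\]

Build a diagonal matrix $H$ as follows. Each atom $a\le\ell$ of $\pi$ appears $\lfloor d\pi(a)\rfloor$ times, each atom $a>\ell$ appears $\lfloor\varepsilon d\pi(a)\rfloor$ times, and the other entries are zero. For large $d$, each floor loses at most a factor of two. Let $f(x)=\frac12(x-R\one)^\top H(x-R\one)$. At most $\varepsilon d$ entries of $H$ exceed $\ell$, so $f\in\mathcal F_d(\lambda)$.

For any span method, $x_T-R\one=-Q(H)R\one$ for some polynomial $Q$ with $\deg Q\le T$ and $Q(0)=1$. Hence
\[
f(x_T)=\frac{R^2}2\sum_iH_{ii}Q(H_{ii})^2\ge\frac{dR^2}4\int a\,Q(a)^2\chi(a)^2\,d\pi(a)\ge\frac{3dR^2L}{64(T+N+1)^2}.\qedhere
\]
\end{proof}

\section{Effective Smoothness of Two Profiles}\label{app:examples}

\textbf{Robust smoothness.} For the profile~\eqref{eq:two}, the definition gives
\[
\lambda_T(\nu)=L\ \text{ for }\nu<\varepsilon,\qquad
\lambda_T(\nu)=\min\big\{L,\ \ell\max\{1,\varepsilon T/\nu\}^2\big\}\ \text{ for }\nu\ge\varepsilon .
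\]
Let $\nu_0=\min\{1,\varepsilon T\sqrt{\ell/L}\}$. Then $\lambda_T=L$ below $\max\{\varepsilon,\nu_0\}$ and $\lambda_T\ge\ell$ everywhere, so $\LT\ge\max\{\ell,\varepsilon L,\nu_0L\}$. In the other direction,
\[
\sqrt{\LT}\le\sqrt{\varepsilon L}+\sqrt{\nu_0L}+\sqrt\ell+\int_{\sqrt{\nu_0}}^1\frac{\varepsilon T\sqrt\ell}{r^2}\,dr\le\sqrt\ell+\sqrt{\varepsilon L}+2\sqrt{\nu_0L}.
\]
Since $\nu_0L=\min\{L,\varepsilon T\sqrt{\ell L}\}$, this proves~\eqref{eq:twoeff}.

\textbf{Power laws.} Let $\lambda(\alpha)=\min\{L,\alpha^{-\beta}\}$ with $0<\beta<1$. Then $w^2\lambda(w\nu/T)$ increases with $w$, so $\lambda_T(\nu)=\min\{L,(T/\nu)^\beta\}$. Consequently
\[
\min\{L,T^\beta\}\le\LT\le\min\big\{L,\ T^\beta/(1-\beta)^2\big\}.
\]

\end{document}
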